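# Distributed Least Squares under Bounded Dissimilarity in a Number of Rounds Independent of the Condition Number

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study a least-squares problem whose rows are divided among the agents of an undirected network with communication delays. Let $\kappa$ be its condition number and $\gamma$ the spectral gap of the network. Let $\chi\in[1,\sqrt\kappa]$ be the constant of the usual bounded gradient dissimilarity condition. We give a locally pre-conditioned algorithm that finds the agents' fitted values to within $\epsilon\|b\|$, and the solution to the corresponding normwise accuracy, in $O(\chi\gamma^{-1/2}\log(1/\epsilon))$ rounds. This count does not depend on $\kappa$. The data may be noisy, the local Gram matrices may be singular and need not commute, and the delays are unknown. The algorithm uses known bounds on the problem constants, exact arithmetic, and messages of $O(1+\log\kappa)$ vectors. For $\chi\ge12$ and small $\epsilon$, we prove a matching lower bound on rings for span algorithms with arbitrary local pre-conditioners. In the same setting, if every estimate must also fit the other agents' rows, the optimal count has $\log(\sqrt\kappa/(\chi\epsilon))$ in place of $\log(1/\epsilon)$.**

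## I. INTRODUCTION

On a network with slow links, the running time of a solver is set by the number of exchanges that must happen one after another. For ill-conditioned equations this number is usually large. Each agent can pre-condition with its own data without communicating, so it is natural to ask how much of the cost of ill-conditioning this can remove.

We address this question for the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ \frac12\|Ax-b\|^2=\frac12\sum_{i=1}^m\|A^ix-b^i\|^2, \tag{1}$$

where only agent $i$ knows the block of rows $(A^i,b^i)$. The $m\ge2$ agents are the nodes of an undirected graph $\mathbb G$. A message on the edge $(i,j)$ takes time $\tau^{ij}=\tau^{ji}\le\tau$, and the agents know neither the delays nor $\tau$. Local computation is exact and takes no time.

Three difficulties are treated together:

- $A$ may be arbitrarily ill-conditioned,
- every $A^i$ may be rank deficient,
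- $Ax=b$ may have no solution.

Our starting point is the work of Chakrabarti, Gupta and Chopra [1]. They use the local pre-conditioner $((A^i)^TA^i+cI)^{-1}$ under delays, assume noise-free data, and give no convergence rate. The projection methods in [2], [3], [4] have rates governed by the angles between the agents' row spaces, but they need a solvable system. The extrapolated proximal method studied in [5] has the same requirement.

For general data, accelerated methods take order $\sqrt\kappa\log(1/\epsilon)$ rounds, with a further factor $\gamma^{-1/2}$ on a graph [6], [7], [8]. In the worst case, local solves do not improve this [6]. If the local Hessians are within $\delta$ of each other, [9] replaces $\kappa$ by $\delta/\mu$, where $\mu$ is the strong convexity constant. This ratio can be of order $\kappa$ even for diagonal Hessians. The method in [10] learns a global pre-conditioner by exchanging $n\times n$ matrices. Bounded gradient dissimilarity is assumed in [11], [12], but the resulting bounds remain polynomial in $\kappa$.

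The closest classical result concerns the alternating direction iteration [13]. For two commuting matrices it takes order $\log\kappa\,\log(1/\epsilon)$ steps, and these can be parallelized by partial fractions [14]. That analysis depends on commutativity [15], although special non-commuting cases have been treated [16].

TABLE I: Notations

| Symbol | Meaning |
|---|---|
| $H^i,\ \bar H$ | $(A^i)^TA^i$ and $\frac1m\sum_iH^i$ |
| $\mathbf A,\ \mathbf H,\ g$ | $\mathrm{diag}(A^1,\dots,A^m)$, $\mathbf A^T\mathbf A$ and $\mathbf A^Tb$ |
| $x^*,\ \mathbf x^*$ | solution of (1), and $m$ stacked copies of it |
| $\mathcal C$ | consensus subspace $\{x^1=\dots=x^m\}$ of $\mathbb R^{mn}$ |
| $x^\parallel,\ x^\perp$ | components of $x$ in $\mathcal C$ and $\mathcal C^\perp$ |
| $\Vert x\Vert_M,\ M^+$ | $(x^TMx)^{1/2}$, and the pseudo-inverse of $M$ |

### A. Summary of Contributions

The agents know the constants $\gamma,\mu,L,\chi$ in the following assumptions.

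**Assumption 1:** $\mathbb G$ is connected. The agents use a symmetric $m\times m$ matrix $W$ whose off-diagonal entries vanish outside the edges. Its kernel is spanned by the all-ones vector $\mathbf 1$, and its other eigenvalues lie in $[\gamma,1]$, with $\gamma>0$. We also write $W$ for $W\otimes I_n$.

**Assumption 2:** $\bar H\succeq\mu I$ with $\mu>0$, and $H^i\preceq LI$ for all $i$. We put $\kappa=L/\mu$.

**Assumption 3:** For some $\chi\in[1,\sqrt\kappa]$ and all $x\in\mathbb R^n$,

$$\frac1m\sum_{i=1}^m\|H^ix\|^2\le\chi^2\|\bar Hx\|^2. \tag{2}$$

***Remarks** 1:* Assumption 3 always holds with $\chi=\sqrt\kappa$, because $\frac1m\sum_i(H^i)^2\preceq L\bar H\preceq\kappa\bar H^2$. The least valid $\chi$ has two interpretations.

First, let $f^i$ be the local costs and $f$ their mean. The dissimilarity condition of [12] is $\frac1m\sum_i\|\nabla f^i\|^2\le\zeta^2+B^2\|\nabla f\|^2$. Scaling $x$ to infinity gives (2) with constant $B$, however large $\zeta$ is.

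Second, translate agent $i$'s local solutions by $y^i$, that is, replace $b^i$ by $b^i+A^iy^i$. Then $x^*$ moves by $\bar H^{-1}\frac1m\sum_iH^iy^i$. The least $\chi$ is the norm of this map, with the $y^i$ measured in root mean square. It is therefore the sensitivity of the global solution to the local ones.

For estimates $x=(x^1,\dots,x^m)$ we use two errors:

$$\mathcal E(x)^2=\sum_i\Big(\|A^i(x^i-x^*)\|^2+\mu\|x^i-x^*\|^2\Big),\qquad \mathcal F(x)^2=\frac1m\sum_i\|A(x^i-x^*)\|^2 .$$

The bound $\mathcal E\le\epsilon\|b\|$ gives the fitted values to within $\epsilon\|b\|$. It gives the solution to within $\epsilon\|b\|/\sqrt{m\mu}$ in root mean square, which is $\epsilon\|A^+\|\|b\|$ when $\mu$ is sharp. These are the changes that a relative perturbation $\epsilon$ of $b$ can cause. The error $\mathcal F$ also tests each estimate on the rows of the other agents.

The **main contributions** are as follows.

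1) We reach $\mathcal E\le\epsilon\|b\|$ in $O(\chi\gamma^{-1/2}\log(1/\epsilon))$ rounds, with messages of $1+\lceil\log_{16}(\kappa/\chi^2)\rceil$ vectors. To our knowledge, no earlier bound under Assumptions 1–3 with messages of this size is free of $\kappa$.
2) The same algorithm reaches $\mathcal F\le\epsilon\|b\|$ in $O(\chi\gamma^{-1/2}\log(\sqrt\kappa/(\chi\epsilon)))$ rounds. At $\chi=\sqrt\kappa$, both counts reduce to the accelerated rate with one vector per message.
3) On rings with equal delays, both counts are optimal up to absolute constants among span algorithms, for all $\chi\ge12$, $\kappa\ge\chi^2$ and $\epsilon\le1/36$.

## II. SHORTCOMING OF A SINGLE PRE-CONDITIONER

In the dynamics of [1], a consensus point is an equilibrium only if every local gradient vanishes there. Noisy data therefore call for a multiplier $\lambda\in\mathcal C^\perp$. Rockafellar's proximal method of multipliers [17], with weights $\sigma,s>0$, maps $(x,\lambda)$ to $(x',\lambda')$ by

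$$Nx'=g-\lambda+\sigma x,\qquad \lambda'=\lambda+sWx',\qquad N=\mathbf H+\sigma I+sW. \tag{3}$$

The block diagonal matrix $K=(\mathbf H+(\sigma+s)I)^{-1}$ is a local pre-conditioner of the form used in [1]. The eigenvalues of $KN$ lie in $[\sigma/(\sigma+s),1]$, so one step is cheap when $s/\sigma$ is moderate. However, many steps may then be needed.

**Example 1.** Let $m=2$, $W=I-\frac12\mathbf 1\mathbf 1^T$ and $H^1=H^2=\mathrm{diag}(\mu,L)$, so that $\chi=1$. In the first coordinate, (3) multiplies the agents' mean error by $\sigma/(\mu+\sigma)$. In the second coordinate, the disagreement and the multiplier error evolve by

$$M=\frac1{L+\sigma+s}\begin{bmatrix}\sigma&-1\\ s\sigma&L+\sigma\end{bmatrix},\qquad \det(I-M)=\frac s{L+\sigma+s}.$$

Hence $M$ has an eigenvalue within $\sqrt{s/L}$ of $1$. A rate independent of $\kappa$ requires $\sigma=O(\mu)$ and $s=\Omega(L)$, which forces $s/\sigma=\Omega(\kappa)$.

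## III. PROPOSED ALGORITHM

Small weights correct the estimate quickly, and large weights correct the multiplier quickly. We run (3) at several geometrically spaced levels at once. *Each level takes its estimate from the level below and its multiplier from the level above.*

Fix an integer $J\ge\log_{16}(\kappa/\chi^2)$. For $l=0,\dots,J$ put

$$\nu=\frac{64\chi}{\sqrt\gamma},\qquad \sigma_l=16^l\,\frac\mu4,\qquad s_l=\nu^2\sigma_l, \tag{4}$$

and write $l^-=\max(l-1,0)$ and $l^+=\min(l+1,J)$. Let $N_l$ and $K_l$ be the matrices of Section II with weights $(\sigma_l,s_l)$.

Let $D=\lceil9\nu\rceil$, and let $C_D$ be the Chebyshev polynomial of the first kind of degree $D$. Define the polynomials

$$q_0(t)=\frac{1-C_D(1-2t)}{2D^2t},\qquad q(t)=(1-t)^2q_0(t),\qquad \psi(t)=\frac{1-q(t)}t .$$

Here $q(0)=1$, and $\psi$ has degree $D$. We use $\psi(K_lN_l)K_l$ in place of $N_l^{-1}$.

---

**Algorithm 1**

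1: set $x_l(0)=\lambda_l(0)=0\in\mathbb R^{mn}$ for all $l$; agent $i$ stores the $i$-th blocks

2: **for** each sweep $k=0,1,2,\dots$ **do**

3: &emsp;for all levels $l=0,\dots,J$ in parallel, compute

$$x_l(k+1)=x_{l^-}(k)+\psi(K_lN_l)K_l\big[g-\lambda_{l^+}(k)-(\mathbf H+s_lW)x_{l^-}(k)\big], \tag{5}$$

$$\lambda_l(k+1)=\lambda_{l^+}(k)+s_lWx_l(k+1) \tag{6}$$

4: &emsp;output

$$\hat x(k)=\frac12\Big[x_0(k)+x_J(k)+\sum_{l=0}^J\big(x_l(k+1)-x_l(k)\big)\Big] \tag{7}$$

5: **end for**

---

Only products with $W$ require communication. A *round* is one such product on all levels, in which each agent sends $J+1$ vectors in $\mathbb R^n$ to its neighbours. A sweep takes $D+2\le579\chi/\sqrt\gamma$ rounds.

An agent completes a round when its neighbours' messages for that round have arrived, as in the synchronizer of [18]. By induction, round $t$ is complete by time $t\tau$. No knowledge of the delays is used.

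The output rule (7) is what removes the dependence on the number of levels. When $k$ is much smaller than $J$, no single $x_l(k)$ need be accurate. However, the remaining estimate errors move up one level per sweep, and the remaining multiplier errors move down. Both telescope in (7).

Geometric shifts go back to the alternating direction method [13], [15]. The polynomial $q$ is a variant of the Chebyshev smoothers in [19], and concurrent iteration on all levels is known in multigrid [20]. We have not found the coupling (5)–(6) or the rule (7) in earlier work.

### A. Convergence Analysis

The following matrices are used only in the proofs:

$$V=W^{1/2},\quad G=\tfrac1m\mathbf 1\mathbf 1^T\otimes\bar H^{-1},\quad T=(I-G\mathbf H)V^+,\quad Z=T^T\mathbf HT .$$

The first lemma inverts the optimality system. The diagonal blocks of the inverse carry all the ill-conditioning, while the off-diagonal block is controlled by $\chi$.

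***Lemma** 1:* Let Assumptions 1–3 hold. For $x\in\mathbb R^{mn}$ and $p\in\mathcal C^\perp$, put $r=\mathbf Hx+Vp-g$ and $d=Vx$. Then

$$x-\mathbf x^*=Gr+Td,\qquad p-T^Tg=T^Tr-Zd. \tag{8}$$

Moreover, $G\mathbf HG=G$, $\,T^T\mathbf HG=0$, and

$$0\preceq G\preceq I/\mu,\qquad 0\preceq Z\preceq(L/\gamma)I,\qquad \|T\|\le\chi/\sqrt\gamma. \tag{9}$$

*Proof:* See Appendix A. ∎

Define the residuals of level $l$, and their total size, by

$$r_l=\mathbf Hx_l+\lambda_l-g,\qquad d_l=Vx_l,\qquad R(k)^2=\sum_{l=0}^J\Big(\frac{\|r_l(k)\|^2}{\sigma_l}+s_l\|d_l(k)\|^2\Big).$$

The vector $\xi_l$ in the next lemma would vanish if (3) were solved exactly.

***Lemma** 2:* Under Assumption 1, the vector $\xi_l=r_l(k+1)+\sigma_l\big(x_l(k+1)-x_{l^-}(k)\big)$ satisfies $\|\xi_l\|\le\|r_l(k+1)\|/64$.

*Proof:* See Appendix B. ∎

***Lemma** 3:* Under Assumptions 1–3, $R(1)\le\frac{32}{31}\|b\|$, and $R(k+1)\le\frac12R(k)$ for all $k\ge1$.

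*Proof:* See Appendix C. ∎

***Theorem** 1:* Consider Algorithm 1 under Assumptions 1–3. For every $b$ and every $k\ge1$,

$$\mathcal E(\hat x(k))\le7\cdot2^{-k}\|b\|,\qquad \mathcal F(\hat x(k))\le7\,\frac{\sqrt\kappa}\chi\,2^{-k}\|b\|. \tag{10}$$

The output $\hat x(k)$ is available after at most $579(k+1)\chi/\sqrt\gamma$ rounds, and hence by time $579(k+1)\tau\chi/\sqrt\gamma$.

*Proof:* See Appendix D. ∎

If only the solution is wanted, the message size can also be made independent of $\kappa$.

***Corollary** 1:* Under Assumptions 1–3, run $k\ge1$ sweeps with $J=k$, a choice that does not use $L$. Then $\sqrt\mu\,\|x_0(k)-\mathbf x^*\|\le3\cdot2^{-k}\|b\|$.

*Proof:* See Appendix E. ∎

### B. Lower Bound

We use a model patterned on [6], [7]. In a *span algorithm*, agent $i$ starts with the vector $(A^i)^Tb^i$. At any time, and at no cost, it may:

- form linear combinations of the vectors it holds,
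- multiply one of them by $\phi(H^i+\Lambda)$, for any real function $\phi$ and diagonal matrix $\Lambda$,
- send any number of them to its neighbours, subject to the delays.

Its estimate must be a vector that it holds. All choices may depend on the whole instance and on the delays. Algorithm 1 belongs to this class.

***Theorem** 2:* Let $\mathbb S_1,\mathbb S_2$ be disjoint sets of at least $m/4$ agents each, such that every path between them has total delay at least $\Delta>0$. Let $\chi\ge12$, $\kappa\ge\chi^2$ and $0<\epsilon\le1/6$. For every sufficiently large $n$, there is a solvable system satisfying Assumptions 2–3 with these $\kappa$ and $\chi$, on which every span algorithm needs time at least

$$\Delta\Big(\frac\chi4\ln\frac1{6\epsilon}-1\Big)\ \text{ to reach }\mathcal E\le\epsilon\|b\|,\qquad \Delta\Big(\frac\chi4\ln\frac{\sqrt\kappa}{3\chi\epsilon}-1\Big)\ \text{ to reach }\mathcal F\le\epsilon\|b\|.$$

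*Proof:* See Appendix F. ∎

On a ring with all delays equal to $\tau$, one quarter of the Laplacian satisfies Assumption 1 with $\gamma=\sin^2(\pi/m)\ge4/m^2$. Two opposite arcs give $\Delta\ge(m-1)\tau/4$. For $\chi\ge12$ and $\epsilon\le1/36$, the optimal worst-case times of span algorithms on this ring are therefore

$$\Theta\Big(m\tau\chi\log\frac1\epsilon\Big)\ \text{ for }\mathcal E,\qquad \Theta\Big(m\tau\chi\log\frac{\sqrt\kappa}{\chi\epsilon}\Big)\ \text{ for }\mathcal F .$$

## IV. EXAMPLES

The following examples show that $\chi$ can stay fixed while $\kappa$ grows without bound.

**Example 2.** Let $A$ be square and invertible, and let $P^i$ be the orthogonal projector onto the row space of $A^i$. As $x$ varies, the vectors $H^ix$ range independently over these row spaces. It follows that the least $\chi$ is $\lambda_{\min}(\frac1m\sum_iP^i)^{-1/2}$. This does not depend on how badly each $A^i$ is conditioned. The same mean projector governs the methods in [3], [4], so $\chi$ extends their angle parameter to noisy overdetermined systems.

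**Example 3.** Suppose that $(H^ix)^TH^jx\ge0$ for all $x,i,j$. Expanding $\|\sum_iH^ix\|^2$ gives (2) with constant $\sqrt m$. This covers commuting matrices with arbitrary spectra.

It also covers non-commuting ones. Let $x$ be a function on the triangle $\{(a,c)\in\mathbb Z^2:a,c\ge1,\ a+c\le M\}$, with $M\ge3$, extended by zero. Agent 1 measures its horizontal differences with noise, and agent 2 measures its vertical differences. Then $H^1$ and $H^2$ are the two negative second differences restricted to the triangle, and they do not commute.

Over all of $\mathbb Z^2$, the inner product of the two second differences equals the sum of the squared mixed differences over unit cells. Let $S=\sum_{a+c=M}x(a,c)^2$. The cells whose lower left corner is on the hypotenuse contribute $S$ to this sum. The points outside the triangle contribute $\sum_{a+c=M+1}x(a-1,c)\,x(a,c-1)\le S$ to the inner product. Hence $(H^1x)^TH^2x\ge0$, and $\chi=\sqrt2$ is valid.

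Here both $\kappa$ and $\|H^1-H^2\|/\mu$ are of order $M^2$. The bounds in [7], [8], [9] thus grow at least linearly in $M$, while Theorem 1 gives $\mathcal E\le\epsilon\|b\|$ in $O(\log(1/\epsilon))$ rounds for every $M$. Sparsity is not used, since the guarantee is unchanged by an unknown orthogonal change of variables.

## V. DISCUSSION

Local pre-conditioning can remove the condition number from the number of sequential exchanges needed to compute a least-squares fit. What remains is the sensitivity $\chi$ of the global solution to the local ones, and Theorem 2 shows that span algorithms cannot avoid it in the worst case. The condition number affects only the message size and, for the error $\mathcal F$, an additive logarithmic term that is also necessary.

The constants have not been optimized, and rounding errors have not been analysed. The algorithm needs a valid bound on $\chi$. Unlike the dynamics in [1], it waits for messages and sends auxiliary vectors. We do not know whether a bounded number of vectors per message can achieve (10).

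## APPENDIX

### A. Proof of Lemma 1

The matrix $G\mathbf H$ has range $\mathcal C$ and fixes every vector of $\mathcal C$. Hence $G\mathbf HG=G$, and $T^T\mathbf HG=V^+(I-\mathbf HG)\mathbf HG=0$. Also $GV=0$, and the normal equations give $\mathbf x^*=Gg$.

Since $V^+V$ is the orthogonal projector onto $\mathcal C^\perp$, we have

$$TV=I-G\mathbf H,\qquad VT=VV^+,\qquad ZV=T^T\mathbf H .$$

Therefore

$$G(r+g)+Td=G\mathbf Hx+(I-G\mathbf H)x=x,$$

$$T^T(r+g)-Zd=T^T\mathbf Hx+p-T^T\mathbf Hx=p,$$

which is (8).

The bounds on $G$ follow from Assumption 2. The matrix $Z$ is positive semi-definite by definition, and $Z=V^+(\mathbf H-\mathbf HG\mathbf H)V^+\preceq(L/\gamma)I$.

Finally, let $y\in\mathbb R^{mn}$. Inequality (2) gives $\|\mathbf HGy\|\le\chi\|y^\parallel\|$, and $(\mathbf HGy)^\parallel=y^\parallel$. Thus

$$\|(I-\mathbf HG)y\|=\|y^\perp-(\mathbf HGy)^\perp\|\le\|y^\perp\|+\sqrt{\chi^2-1}\,\|y^\parallel\|\le\chi\|y\| .$$

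As $\|V^+\|\le\gamma^{-1/2}$, the bound on $T$ follows.

### B. Proof of Lemma 2

We drop the level index from $N,K,\sigma,s$ and $\xi$. The matrix $X=K^{1/2}NK^{1/2}$ has spectrum in $(0,1]$, where $0\le tq_0(t)\le D^{-2}$. Hence

$$0\preceq Nq_0(KN)=K^{-1/2}Xq_0(X)K^{-1/2}\preceq D^{-2}K^{-1}.$$

Let $P=I-KN=sK(I-W)$. Since $NP=P^TN$ and $K\preceq I/s$,

$$0\preceq Nq(KN)=P^TNq_0(KN)P\preceq\frac{s^2}{D^2}(I-W)K(I-W)\preceq\frac s{D^2}I\preceq\frac\sigma{81}I. \tag{11}$$

Write the bracket in (5) as $Ny$, and put $\delta=x_l(k+1)-x_{l^-}(k)$. Then $\delta=y-q(KN)y$. By (6),

$$r_l(k+1)=(\mathbf H+sW)\delta-Ny .$$

So $\xi=N(\delta-y)=-Nq(KN)y$, and (11) gives $81\|\xi\|\le\sigma\|y\|$.

Since $N\succeq\sigma I$, we also have

$$\sigma\|y\|\le\sigma\|\delta\|+\|\xi\|\le\|r_l(k+1)\|+2\|\xi\|.$$

Therefore $79\|\xi\|\le\|r_l(k+1)\|$.

### C. Proof of Lemma 3

Unprimed quantities refer to index $k$, and primed ones to $k+1$. Put $\eta=1/64$ and

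$$u_l=\|r_l\|/\sqrt{\sigma_l},\qquad v_l=\sqrt{s_l}\,\|d_l\| .$$

By (4), (9) and the choice of $J$,

$$\|T\|\le\eta\nu,\qquad \sigma_0\|G\|\le\tfrac14,\qquad \|Z\|/s_J\le\tfrac14. \tag{12}$$

By (6), $\lambda_l=Vp_l$ for some $p_l\in\mathcal C^\perp$, and $p_l'-p_{l^+}=s_ld_l'$. Taking differences in (8) gives

$$(\xi_l-r_l')/\sigma_l=x_l'-x_{l^-}=G(r_l'-r_{l^-})+T(d_l'-d_{l^-}), \tag{13}$$

$$s_ld_l'=p_l'-p_{l^+}=T^T(r_l'-r_{l^+})-Z(d_l'-d_{l^+}). \tag{14}$$

These rearrange to

$$(I+\sigma_lG)r_l'=\sigma_lGr_{l^-}-\sigma_lT(d_l'-d_{l^-})+\xi_l, \tag{15}$$

$$(s_lI+Z)d_l'=Zd_{l^+}+T^T(r_l'-r_{l^+}). \tag{16}$$

*Contraction.* For $M\succeq0$ we have $\|(I+M)^{-1}\|\le1$ and $\|(I+M)^{-1}M\|\le\min(1,\|M\|)$. Apply this with $M=\sigma_lG$ in (15) and with $M=Z/s_l$ in (16). Together with Lemma 2, this yields

$$u_l'\le\tfrac14u_{l^-}+4\eta v_{l^-}+\eta v_l'+\eta u_l',$$

$$v_l'\le\tfrac14v_{l^+}+4\eta u_{l^+}+\eta u_l' .$$

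The factor $\frac14$ comes from the ratio $16$ between adjacent levels. The exceptions are $l=0$ in the first line and $l=J$ in the second, where it comes from (12).

Each of the maps $l\mapsto l^\pm$ takes any value at most twice. The triangle inequality in $\mathbb R^{2J+2}$ therefore gives

$$R'\le\sqrt2\,(\tfrac14+4\eta)R+2\eta R',$$

so $R'\le0.46R$.

*First sweep.* At $k=0$, every level has $r_l=-g$ and $d_l=0$. Equations (15) and (16) give

$$u_l'\le\|\sqrt{\sigma_l}(I+\sigma_lG)^{-1}Gg\|+\eta v_l'+\eta u_l',\qquad v_l'\le\|\sqrt{s_l}(s_lI+Z)^{-1}T^Tg\|+\eta u_l'. \tag{17}$$

By Lemma 1, the matrices $\mathbf AG$ and $\mathbf AT$ have Gram matrices $G$ and $Z$, and their ranges are orthogonal. Their polar decompositions and $g=\mathbf A^Tb$ show that

$$Gg=G^{1/2}\beta_1,\qquad T^Tg=Z^{1/2}\beta_2,\qquad \|\beta_1\|^2+\|\beta_2\|^2\le\|b\|^2 .$$

For $t>0$, exactly one of the numbers $y=16^lt$, $l\in\mathbb Z$, lies in $(\frac14,4]$. Since $y/(1+y)^2\le\min(\frac14,y,1/y)$,

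$$\sum_{l\in\mathbb Z}\frac{16^lt}{(1+16^lt)^2}\le\frac14+2\cdot\frac14\cdot\frac{16}{15}<1 .$$

By the spectral theorem for $G$ and for $Z$, the squares of the leading terms in (17), summed over $l$, total at most $\|b\|^2$. Hence $R(1)\le\|b\|+2\eta R(1)$, as claimed.

### D. Proof of Theorem 1

The proof has three steps. We state an inequality for sums over levels, rearrange the error of (7) into two such sums, and bound each of them.

*Step 1.* The following is a standard estimate from real interpolation [21]. Let $M\succeq0$, let $t_l=16^lt_0>0$, and let $y_0,\dots,y_J$ be vectors. Then

$$\Big\|\sum_ly_l\Big\|_M^2\le\frac53\Big(\sum_l\frac{\|y_l\|^2}{t_l}\Big)^{1/2}\Big(\sum_lt_l\|My_l\|^2\Big)^{1/2}. \tag{18}$$

Indeed, for $h\ge0$,

$$|y_l^TMy_{l+h}|\le4^{-h}\,\frac{\|y_l\|}{\sqrt{t_l}}\,\sqrt{t_{l+h}}\,\|My_{l+h}\|.$$

Sum over $l$ by the Cauchy–Schwarz inequality, and use $1+2\sum_{h\ge1}4^{-h}=\frac53$. By reversing the indices, (18) also holds for $t_l=16^{-l}t_0$.

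*Step 2.* Keep the notation of Appendix C, so that $R=R(k)$ and $R'\le R/2$. Let $e=\hat x(k)-\mathbf x^*$. The coefficients in (7) sum to one, so (8) gives $2e=Ga+Tc$, where

$$a=r_0+r_J+\sum_l(r_l'-r_l),\qquad c=d_0+d_J+\sum_l(d_l'-d_l).$$

Put $a_l=r_l'-r_{l^-}$ and $c_l=d_l'-d_{l^+}$. Shifting the two sums in opposite directions gives

$$a=2r_0+\sum_la_l,\qquad c=2d_J+\sum_lc_l. \tag{19}$$

*Step 3.* The definitions, (13), (14) and Lemma 2 give

$$\frac{\|a_l\|}{\sqrt{\sigma_l}}\le u_l'+u_{l^-},\qquad \sqrt{\sigma_l}\,\|Ga_l\|\le(1+\eta)u_l'+\eta v_l'+4\eta v_{l^-},$$

$$\sqrt{s_l}\,\|c_l\|\le v_l'+v_{l^+},\qquad \frac{\|Zc_l\|}{\sqrt{s_l}}\le v_l'+\eta u_l'+4\eta u_{l^+}.$$

As sequences in $l$, the two quantities in the left column have Euclidean norm at most $(\frac12+\sqrt2)R\le2R$. The two in the right column have norm at most $(\frac12+\eta+4\sqrt2\eta)R\le R$.

Apply (18) with $(M,t_l)=(G,\sigma_l)$ and with $(M,t_l)=(Z,1/s_l)$. This gives $\|\sum_la_l\|_G\le2R$ and $\|\sum_lc_l\|_Z\le2R$. By (12), $\|2r_0\|_G\le R$ and $\|2d_J\|_Z\le R$. Hence $\|a\|_G\le3R$ and $\|c\|_Z\le3R$. By Lemma 1,

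$$\|\mathbf Ae\|^2=\tfrac14\big(\|a\|_G^2+\|c\|_Z^2\big)\le\tfrac92R^2. \tag{20}$$

Next, (19) gives

$$\sqrt{s_0}\,\|c\|\le2R+\sum_l4^{-l}\sqrt{s_l}\,\|c_l\|\le5R. \tag{21}$$

Since $\mu G^2\preceq G$ and $\sqrt\mu\,\|T\|\le2\eta\sqrt{s_0}$, we obtain

$$2\sqrt\mu\,\|e\|\le3R+10\eta R\le4R.$$

With (20), this shows that $\mathcal E(\hat x(k))\le3R$.

For the second error, note that $c\in\mathcal C^\perp$, so $2Ve=c$. By (21) and $s_0\gamma=1024\chi^2\mu$,

$$\|e^\perp\|^2\le\frac{\|c\|^2}{4\gamma}\le\frac{25R^2}{4096\chi^2\mu}.$$

Therefore

$$\mathcal F(\hat x(k))^2=\sum_i\|e^i\|_{\bar H}^2\le\|\mathbf Ae^\parallel\|^2+L\|e^\perp\|^2\le2\|\mathbf Ae\|^2+3L\|e^\perp\|^2\le9.02\,\frac\kappa{\chi^2}R^2,$$

where the last step uses $\chi^2\le\kappa$.

Lemma 3 gives $R\le\frac{64}{31}2^{-k}\|b\|$, and (10) follows. The output $\hat x(k)$ needs $k+1$ sweeps, which gives the round and time counts.

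### E. Proof of Corollary 1

First take $J\ge\max\{k,\log_{16}(\kappa/\chi^2)\}$. By (8), (9), (12) and Lemma 3,

$$\sqrt\mu\,\|x_0(k)-\mathbf x^*\|\le\tfrac12u_0+2\eta v_0\le R(k)\le3\cdot2^{-k}\|b\|.$$

In (5) and (6), information moves by at most one level per sweep, and all levels start at zero. Thus $x_0(k)$ is the same for every $J\ge k$.

### F. Proof of Theorem 2

*The instance.* Put

$$h=3/\chi\le\tfrac14,\qquad \theta=1-h\ge e^{-4/\chi},\qquad \omega^2=24\chi/\kappa\le2,$$

and take $n\ge\chi+\frac\chi4\ln\frac{\sqrt\kappa}{\chi\epsilon}$. Let $F$ be the $n\times n$ matrix with $1$ on the diagonal and $-\theta$ just below it. Let $B=\mathrm{diag}(\omega,1,\dots,1)F$, and consider $Bx=\omega e_1$, where $e_1$ is the first unit vector. The solution is $x^*_a=\theta^{a-1}$.

Give each agent in $\mathbb S_1$ the odd-numbered equations, divided by $\sqrt{|\mathbb S_1|}$. Give each agent in $\mathbb S_2$ the even-numbered equations, divided by $\sqrt{|\mathbb S_2|}$. All other agents hold zero data. Then $A^TA=B^TB$ and $\|b\|=\omega$.

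*The constants.* In both $B$ and $F$, rows of equal parity have disjoint supports and squared norms at most $2$. So $L=8/m$ is valid. Since $\|F^{-1}\|\le1/h$ and $\|x^*\|^2\le1/h$,

$$\|B^{-1}\|^2\le\|F^{-1}\|^2+\omega^{-2}\|x^*\|^2\le\frac{\chi^2}9+\frac\kappa{72}\le\frac\kappa8 .$$

So $\mu=8/(m\kappa)$ is valid, and $L/\mu=\kappa$.

For any $x$, let $y=\mathrm{diag}(\omega^2,1,\dots,1)Fx$. Then

$$\frac1m\sum_i\|H^ix\|^2\le\frac8{m^2}\|y\|^2,\qquad \|\bar Hx\|=\frac{\|F^Ty\|}m\ge\frac hm\|y\| .$$

As $8/h^2\le\chi^2$, Assumption 3 holds.

*Propagation.* Let $U_t$ be the span of the first $t$ unit vectors, with $U_0=\{0\}$. We claim that before time $t\Delta$, every vector held by any agent lies in $U_t$.

The initial vectors lie in $U_1$, and they are nonzero only at the owners of row $1$. The local operations of an agent preserve $U_t$ unless it owns row $t+1$. An owner of row $t+1$ does not own row $t$, so its operations preserve $U_{t-1}$. It can therefore leave $U_t$ only after receiving a vector outside $U_{t-1}$.

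Any such vector descends from one that originated at an owner of row $t$. By induction, this happened at time at least $(t-1)\Delta$. Crossing between the two sets takes at least $\Delta$, which proves the claim.

At time $\vartheta$, all estimates thus lie in $U_t$ with $t=\lfloor\vartheta/\Delta\rfloor+1$, and $\vartheta\ge(t-1)\Delta$. If $t>n-\chi$, both bounds follow from the choice of $n$. Assume now that $t\le n-\chi$.

*The error $\mathcal E$.* Since $\theta^{2(n-t)}\le\frac12$ and $1-\theta^2\le2h$,

$$\mathcal E^2\ge m\mu\sum_{a=t+1}^n\theta^{2(a-1)}\ge\frac8\kappa\cdot\frac{\theta^{2t}}{4h}=\frac{\theta^{2t}}{36}\|b\|^2 .$$

So $\mathcal E\le\epsilon\|b\|$ requires $t\ge\frac\chi4\ln\frac1{6\epsilon}$.

*The error $\mathcal F$.* For $x\in U_t$, let $\rho=Bx-\omega e_1$, so that $\|\rho\|=\|A(x-x^*)\|$. Telescoping gives

$$\frac{\rho_1}\omega+\sum_{a=1}^t\theta^{-a}\rho_{a+1}=-1 .$$

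By the Cauchy–Schwarz inequality,

$$\|\rho\|^2\ge\frac1{\omega^{-2}+\theta^{-2t}/h}=\frac{\|b\|^2}{1+8\chi^2\theta^{-2t}/\kappa}.$$

Since $\epsilon^{-2}-1\ge\frac89\epsilon^{-2}$, the bound $\mathcal F\le\epsilon\|b\|$ requires $\theta^{-2t}\ge\kappa/(9\chi^2\epsilon^2)$. Hence $t\ge\frac\chi4\ln\frac{\sqrt\kappa}{3\chi\epsilon}$, which completes the proof.
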